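\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\mv}{\textsc{mv-mdp}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\def\qed{\hspace{5pt}\textbf{q.e.d.}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Exact Complexity of Mean-Variance Optimization in Finite Horizon Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
It is known to be NP-hard to decide whether some policy in a finite horizon Markov decision process meets given bounds on the mean and variance of the cumulative reward. We determine the exact complexity of this problem for six standard policy classes, with data in binary and in unary. It is NEXP-complete for deterministic policies that see the state and the reward collected so far, and hence provably has no polynomial time algorithm. Even with unary data, it is PSPACE-complete for deterministic history-based policies and \ER-complete for randomized Markov policies. For unrestricted policies it is PSPACE-complete in general and NP-complete with unary data, which rules out an exact pseudopolynomial algorithm unless P=NP.
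\end{abstract}

\noindent
\textbf{keywords}: Markov decision processes; variance; policy classes; computational complexity.

\section{Introduction}

When only the expected reward of a finite horizon Markov decision process (MDP) matters, the choice of a policy class is immaterial. Dynamic programming finds, in polynomial time, a deterministic Markov policy that is optimal among all policies. Once the variance is constrained, both memory and randomization help, and each policy class gives a different computational problem.

Mannor and Tsitsiklis (2011, 2013) studied these problems for six policy classes. Their main complexity result is NP-hardness for all six, and strong NP-hardness for the two Markov classes. They also gave pseudopolynomial algorithms for approximation and for the case where the mean is prescribed exactly. They asked whether the general problem, or just variance minimization, has an exact pseudopolynomial algorithm.

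Later complexity results concern neighboring models. Haase and Kiefer (2015) proved that optimizing the probability of meeting a budget in an acyclic MDP is PSPACE-complete. Piribauer, Sankur, and Baier (2022) showed that the variance-penalized stochastic shortest path problem, in which the horizon is unbounded, is EXP-hard and belongs to NEXP. For finite horizons, Xia and Yu (2025) gave an algorithm that converges to a local optimum of the variance-penalized mean.

In this paper we replace each NP-hardness result of Mannor and Tsitsiklis by a completeness result (Theorem \ref{th:main}). Four complexity classes appear: NP, \ER, PSPACE, and NEXP. The contribution lies in four lower bounds, Theorems \ref{th:np}, \ref{th:er}, \ref{th:hist}, and \ref{th:nexp}. The upper bounds use standard arguments, and the remaining lower bound (Theorem \ref{th:zero}) adapts an observation of Haase and Kiefer.

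Our reductions draw on several earlier ideas. Minimizing a linear function minus the square of another is NP-hard over general polyhedra (Pardalos \& Vavasis, 1991). To obtain this within an MDP we use a recursion of Klee--Minty type, whose exponentially large planar projections were studied by G\"artner, Helbling, Ota, and Takahashi (2013). Reachability in parametric Markov chains is \ER-hard (Junges, Katoen, P\'erez, \& Winkler, 2021), but there one parameter can be shared by many states; here the copies of a variable must be tied together by the variance constraint. Testing a quantified formula through residues follows the approach of Yang (2001) to integer circuits. Finally, our NEXP-hardness proof compares two decisions made with separate information, as do Bernstein, Givan, Immerman, and Zilberstein (2002) for decentralized control.

Section \ref{s:model} fixes the model. Section \ref{s:main} states the classification and proves the upper bounds. Sections \ref{s:coin}--\ref{s:large} prove the lower bounds. Section \ref{s:approx} answers the four complexity questions listed by Mannor and Tsitsiklis (2011), and Section \ref{s:concl} concludes.

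\section{The Model}\label{s:model}

We use the model and notation of Mannor and Tsitsiklis (2011).

\subsection{Markov Decision Processes}

An MDP has a horizon $T$, finitely many states and actions, an initial state $s_0$, and a finite set of rational rewards, whose largest absolute value is $K$. Given the state $S_t=s$ and action $A_t=a$, the reward $R_t$ and the next state are drawn independently from rational distributions $g_t(\cdot\mid s,a)$ and $p_t(\cdot\mid s,a)$. The input lists these for $t=0,\ldots,T-1$, so $T$ is at most the input length. We write $W_t=R_0+\cdots+R_{t-1}$ and $W=W_T$.

A \emph{fair-coin} MDP has transition probabilities in $\{0,1/2,1\}$ and deterministic rewards in $\{-1,0,1\}$. A number is \emph{dyadic} if it is an integer divided by a power of two. A distribution on $k$ outcomes with denominator $2^b$ can be sampled by $b$ fair tosses, using $O(kb)$ single-action states. To do so, give each outcome an interval of $b$-bit integers. The state holds the outcome once it is determined, and otherwise the prefix drawn so far; at most $k$ prefixes of each length are undetermined.

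\subsection{Policies}

Every policy may depend on the time $t$. A policy in $\Pi_{t,s}$, $\Pi_{t,s,w}$, or $\Pi_h$ is deterministic. It chooses $A_t$ as a function of, respectively, $S_t$, the pair $(S_t,W_t)$, or the whole history of states, actions, and rewards. Let $U_0,U_1,\ldots$ be independent uniform random variables. The classes $\Pi_{t,s,u}$ and $\Pi_{t,s,w,u}$ also allow dependence on $U_t$, and $\Pi_{h,u}$ allows dependence on $U_0,\ldots,U_t$. Policies in $\Pi_{t,s,u}$ are called Markov.

\subsection{Performance Criteria}

For a given policy, let $J=\E[W]$, $Q=\E[W^2]$, and $V=Q-J^2$.

\medskip\noindent
\textbf{Problem \mv($\Pi$):} The input is an MDP and two rationals $\lambda$, $v$. Decide whether some policy in $\Pi$ has $J\geq\lambda$ and $V\leq v$.
\medskip

By default, numbers are written in binary. In the \emph{unary} version, the rewards are integers, and all numerators and denominators in the input are written in unary. Hardness of this version implies hardness in the strong sense. The class \ER\ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals.

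If $W'$ is an independent copy of $W$, then $V=\E[(W-W')^2]/2$. Hence, for every $c>0$,
\begin{equation}\label{eq:anchor}
V\geq c^2\,\P(W=0)\,\P(|W|\geq c).
\end{equation}

\section{Complexity Results}\label{s:main}

\begin{theorem}\label{th:main}
Under polynomial time many-one reductions, \mv($\Pi$) is complete for the class shown below.
\begin{center}\upshape
\begin{tabular}{l|cc}
$\Pi$ & binary & unary\\ \hline
$\Pi_{t,s}$ & NP & NP\\
$\Pi_{t,s,u}$ & \ER & \ER\\
$\Pi_{t,s,w}$ & NEXP & NP\\
$\Pi_h$ & PSPACE & PSPACE\\
$\Pi_{t,s,w,u}$ and $\Pi_{h,u}$ & PSPACE & NP
\end{tabular}
\end{center}
\end{theorem}

By the nondeterministic time hierarchy theorem, it follows unconditionally that \mv($\Pi_{t,s,w}$) is not in NP.

\medskip
\pf Hardness is proved in Theorem \ref{th:np} for all the NP entries, in Theorem \ref{th:er} for $\Pi_{t,s,u}$, in Theorem \ref{th:hist} for $\Pi_h$, and in Theorems \ref{th:zero} and \ref{th:nexp} for the two remaining entries. Here we prove membership.

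Suppose that action $a$ is used at $(t,s)$. Let $(m_{rs'},q_{rs'})$ be the first two moments of the reward that follows the outcome $(r,s')$. Then the moments of the reward from time $t$ on are
\begin{equation}\label{eq:mom}
\sum_{r,s'}g_t(r\mid s,a)\,p_t(s'\mid s,a)\,\big(r+m_{rs'},\ r^2+2rm_{rs'}+q_{rs'}\big).
\end{equation}
Let $d$ be the product of all denominators in the input. Under a deterministic policy, these moments are multiples of $d^{-2T-2}$ and are bounded by $KT$ and $(KT)^2$. Thus they have polynomial length.

(a) For $\Pi_{t,s}$, guess the policy and evaluate it by \eqref{eq:mom}. For $\Pi_{t,s,u}$, take the action probabilities and the moments at every $(t,s)$ as real unknowns. Averaging \eqref{eq:mom} over actions gives polynomial equations that determine the moments.

(b) For $\Pi_{t,s,w}$, guess and evaluate a policy on the augmented states $(S_t,W_t)$. There are at most exponentially many of these, and polynomially many in the unary version.

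(c) Let $C_t(s)$ be the set of moment pairs of deterministic history-based policies started at $(t,s)$, so that $C_T(s)=\{(0,0)\}$. A pair is in $C_t(s)$ if and only if it equals \eqref{eq:mom} for some action and some pairs $(m_{rs'},q_{rs'})\in C_{t+1}(s')$. Guess these pairs and verify them recursively, one at a time. The recursion has depth $T$, so it runs in nondeterministic polynomial space, which equals PSPACE. This handles $\Pi_h$.

(d) The classes $\Pi_{h,u}$ and $\Pi_{t,s,w,u}$ have the same ``yes'' instances (Mannor \& Tsitsiklis, 2011, Theorem 6). Conditioning on the $U_t$ shows that the pairs $(J,Q)$ attainable in $\Pi_{h,u}$ form the convex hull of $C_0(s_0)$. On the part of this polygon where $J\geq\lambda$, the concave function $Q-J^2$ is minimized at an extreme point. That point is a vertex of the polygon or the crossing of an edge with the line $J=\lambda$. It is therefore a mixture of two elements of $C_0(s_0)$, with a rational weight of polynomial length. We guess these data and use (c).

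In the unary version, we guess only the mean $\lambda'\geq\lambda$ of that point. For integer rewards, the existence of a policy in $\Pi_{h,u}$ with $J=\lambda'$ and $V\leq v$ is decidable in time polynomial in $K$ and the binary input length (Mannor \& Tsitsiklis, 2011, Theorem 7). \qed

\section{Fair-Coin MDPs}\label{s:coin}

\subsection{A Signal Process}

Both reductions in this section use the following process. Fix $n$, let $\epsilon=2^{-n-2}$, and fix dyadic numbers $N_{ij}$, $1\leq i<j\leq n$, with $|N_{ij}|\leq\epsilon$. Put $N_{0j}=0$. The state carries a \emph{label}, initially $(0,\sigma_0)$ with $\sigma_0=1/4$. There are $n$ rounds. Round $j$, entered with label $(i,\sigma_i)$, proceeds as follows.
\begin{itemize}
\item[(a)] With probability $1/2$ the round is \emph{skipped}. We set $\sigma_j=0$, and the label does not change.
\item[(b)] Otherwise the round is \emph{played}, and a fair sign $\zeta_j\in\{-1,1\}$ is drawn. With probability
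$$\tfrac12+\tfrac14\zeta_j+2^{j-i}N_{ij}\sigma_i$$
the process enters a state $d_j$, where the decision maker chooses $\sigma_j\in\{-1,1\}$. This is a single state, which records neither the label nor $\zeta_j$. With the remaining probability, $\sigma_j=0$. In both cases the new label is $(j,\sigma_j)$.
\end{itemize}
All distributions, including those of the rewards added below, will be dyadic. We sample them by fair tosses and pad with idle steps, so that each $d_j$ can occur at only one time. This gives a fair-coin MDP in which a Markov policy is described by a vector $x\in[-1,1]^n$, where $x_j$ is the mean action at $d_j$.

Fix such a policy, and define the \emph{forward values} $a_j=4\E[\sigma_j]$; in particular, $a_0=1$. Let $I_{ij}$ indicate that round $j$ is entered with a label whose first component is $i$, and is played. Since rounds are skipped independently of the past, $\E[\sigma_iI_{ij}]=2^{i-j}a_i/4$. Therefore
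\begin{equation}\label{eq:fwd}
a_j=x_j\alpha_j,\qquad \E[\sigma_j^2]=\alpha_j/4,\qquad\text{where }\ \alpha_j=1+\sum_{i<j}N_{ij}a_i .
\end{equation}
By induction, $|a_j|\leq2$.

Consider a function $A=\sum_{i=0}^nc_ia_i$ with dyadic coefficients $|c_i|\leq2^{-n-4}$. Let $\hat A=2^{n-i+2}c_i\sigma_i$ when the last label is $(i,\sigma_i)$. Then $|\hat A|\leq1/4$ and $\E[\hat A]=A$. Given two such functions $A$ and $A'$, the \emph{final reward} with parameters $(A,A')$ is paid after round $n$. It equals $\pm1$ with probability $(\frac12+\hat A'\pm\hat A)/2$, and is zero otherwise. It has mean $A$ and second moment $\frac12+A'$.

\subsection{Variance Minimization}

\begin{theorem}\label{th:np}
For each of the six policy classes, it is NP-hard to decide whether some policy has $V\leq1/2$. This holds for fair-coin MDPs in which only the last reward can be nonzero and every policy has $|J|\leq1/8$.
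\end{theorem}

\pf When only the last reward can be nonzero, $\E[(W-c)^2]$ is an ordinary expected cost, so for each $c$ it is minimized in $\Pi_{t,s}$. Since $V=\min_c\E[(W-c)^2]$, the least variance over all policies is attained in $\Pi_{t,s}$. So are the extreme values of $J$. It thus suffices to consider $x\in\{-1,1\}^n$.

We reduce from \textsc{max cut}: does a graph on vertices $1,\ldots,m$ have a cut with at least $k$ edges? Orient each edge $e$, and let $B_{ej}$ be $1$ if $j$ is its head, $-1$ if $j$ is its tail, and $0$ otherwise. Use one round for each edge, followed by rounds $o_1,\ldots,o_{m+1}$. By adding isolated vertices we may assume that $n\geq10$. For $j=1,\ldots,m$, set
$$N_{o_j,o_{j+1}}=\epsilon,\qquad N_{e,o_{j+1}}=\epsilon^{2j}B_{ej},$$
and let all other entries be zero. Write $\xi_j=x_{o_j}$, $z_j=a_{o_j}$, and $y_j=\sum_eB_{ej}a_e$. By \eqref{eq:fwd},
$$a_e=x_e,\qquad z_1=\xi_1,\qquad z_{j+1}=\xi_{j+1}(1+\epsilon z_j+\epsilon^{2j}y_j).$$
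Squaring removes the sign $\xi_{j+1}$ and gives
$$z_{j+1}^2-\epsilon^2z_j^2=(1+2\epsilon z_j+2\epsilon^{2j}y_j)+2\epsilon^{2j+1}\big(y_jz_j+\tfrac12\epsilon^{2j-1}y_j^2\big).$$
Multiply by $\epsilon^{2(m-j)}$, sum over $j$, and use $z_1^2=1$. With $\kappa=2\epsilon^{2m+1}$, we obtain
$$z_{m+1}^2=\ell+\kappa F,\qquad F=\sum_{j=1}^m\big(y_jz_j+\tfrac12\epsilon^{2j-1}y_j^2\big),$$
where $\ell$ is an explicit dyadic linear combination of $a_0,\ldots,a_n$.

We have $|y_j|\leq n$ and $|z_j-\xi_j|\leq3\epsilon$. Hence $F$ differs from $\sum_jy_j\xi_j$ by at most $4n^3\epsilon<1$. The latter sum equals $\sum_ex_e(\xi_{{\rm head}(e)}-\xi_{{\rm tail}(e)})$, whose maximum is twice the size of a maximum cut. So some policy has $F\geq2k-1$ if and only if there is a cut with at least $k$ edges.

Pay only the final reward, with $A=\delta z_{m+1}$ and $A'=\delta^2(\ell+\kappa(2k-1))$. Here $\delta$ is a power of $1/2$, of polynomial length, that makes the coefficients small enough. Then $|J|\leq2\delta\leq1/8$ and
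$$V=\tfrac12+\delta^2\kappa\,(2k-1-F),$$
which completes the reduction. \qed

\subsection{Randomized Markov Policies}

We now also pay rewards during the rounds, so that their correlations contribute to the variance. Fix signs $w_1,\ldots,w_n\in\{-1,1\}$, and define the \emph{backward values} $b_j$ and their sum $D$ by
\begin{equation}\label{eq:bwd}
b_j=x_j\beta_j,\qquad \beta_j=w_j+\sum_{k>j}N_{jk}b_k,\qquad D=\sum_{j=1}^nb_j .
\end{equation}
By induction, $|b_j|\leq2$. An \emph{ordered form} is an expression
$$\sum_{i=0}^nc_ia_i+\sum_{0\leq i<j\leq n}c_{ij}a_ib_j$$
with dyadic coefficients. In every product, the forward value must come from an earlier round than the backward value.

\begin{proposition}\label{pr:form}
Given $N$, $w$, and an ordered form $\Phi$, one can compute in polynomial time a number $\delta>0$ and rewards for the signal process, yielding a fair-coin MDP in which every Markov policy $x$ has
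$$J=\delta D/4,\qquad V=2n+\tfrac12+\delta^2\big(\Phi-D^2/16\big).$$
\end{proposition}

\pf Let $Z_j=\sum_{k\geq j}w_k\sigma_k$ and $h_j=\frac14\sum_{k>j}b_k$. We claim that, given a past that ends round $j$ with label $(j,\sigma)$, the mean of $Z_j$ is $\sigma\beta_j+h_j$. Use backward induction, and condition on the next round $k$ to be played. The mean is
$$w_j\sigma+\sum_{k>j}2^{j-k}\Big[h_k+\big(\tfrac12+2^{k-j}N_{jk}\sigma\big)b_k\Big].$$
The coefficient of $\sigma$ is $\beta_j$. In the remaining terms, each $b_l$ with $l>j$ has coefficient $\frac14\sum_{j<k<l}2^{j-k}+2^{j-l-1}=\frac14$. This proves the claim. The same computation from the initial label gives $\E[Z_1]=D/4$.

In each round $j$, whether played or skipped, pay two rewards in $\{-1,1\}$, drawn with fresh randomness. The first is paid before a possible visit to $d_j$ and has conditional mean $\rho_j=\sum_{i<j}\gamma_{ij}\sigma_i\zeta_jI_{ij}$, where the $\gamma_{ij}$ are chosen below. The second is paid at the end of the round and has conditional mean $\delta w_j\sigma_j$. After the last round, pay the final reward with parameters $(0,A')$.

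The final reward has mean zero given all earlier events, and $\rho_j$ has mean zero given the rounds before $j$. Thus $J=\delta D/4$ and
$$Q=2n+\tfrac12+A'+2\delta\sum_j\E[\rho_jZ_j]+\delta^2\Gamma,\qquad \Gamma=2\sum_jw_j\E[\sigma_jZ_{j+1}].$$
The sign $\zeta_j$ shifts the probability of visiting $d_j$ by $\zeta_j/4$. By the claim, such a visit changes the mean of $Z_j$ by $b_j$. Using also \eqref{eq:fwd}, we get
$$\E[\rho_jZ_j]=\sum_{i<j}2^{i-j-4}\gamma_{ij}a_ib_j,\qquad
\E[\sigma_jZ_{j+1}]=\frac{a_jh_j}{4}+\frac{\alpha_j}{4}\sum_{k>j}N_{jk}b_k .$$
So $\Gamma$ is an explicit ordered form that does not involve $\delta$, $\gamma$, or $A'$. Let $c_i$, $c_{ij}$ be the coefficients of $\Phi-\Gamma$, and set
$$A'=\delta^2\sum_ic_ia_i,\qquad \gamma_{ij}=2^{j-i+3}\delta c_{ij}.$$
Take for $\delta$ a power of $1/2$, of polynomial length, such that $|\gamma_{ij}|\leq1$ and $\delta^2|c_i|\leq2^{-n-4}$. Then all rewards are well defined, and $Q=2n+\frac12+\delta^2\Phi$. \qed

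\medskip
An ordered form is affine in each $x_j$ separately, so it cannot directly express a sum of squares. The next proof obtains the missing squares from the constraint on the mean.

\begin{theorem}\label{th:er}
The unary version of \mv($\Pi_{t,s,u}$) is \ER-hard, even for fair-coin MDPs.
\end{theorem}

\pf It is \ER-hard to decide whether equations of the forms $y=1$, $y+y'=y''$, and $yy'=1$ have a solution with all variables in $[1/2,2]$ (Abrahamsen, Adamaszek, \& Miltzow, 2018). Substitute $y=(5+3t)/4$. Replace each product $tt'$ by $2u^2-(t^2+t'^2)/2$, where $u$ is a new variable with $2u=t+t'$, and clear denominators. The question becomes whether the polynomials
$$f_k(t)=c_k+\sum_{i=1}^m\big(c_{ki}t_i+c'_{ki}t_i^2\big),\qquad k=1,\ldots,\nu,$$
with integer coefficients, have a common zero in $[-1,1]^m$.

\emph{The rounds.} Let $n=12m$. Each $t_i$ gets six pairs of coordinates of $x$, which we denote, omitting the index $i$, by
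$$(p,p'),\qquad(q_+,q_+'),\ (q_-,q_-'),\qquad(r_+,r_+'),\ (r_-,r_-'),\qquad(s,s').$$
All $p$-pairs come first, then all $q$-pairs, all $r$-pairs, and all $s$-pairs. Each unprimed coordinate has $w=1$ and immediately precedes its primed partner, which has $w=-1$. We name rounds by their coordinates and write $a(p)$, $b(p)$, $N(p,q_+)$, and so on. The nonzero entries of $N$ are
$$N(p,q_\pm)=N(p,q_\pm')=\pm\epsilon,\qquad N(r_\pm,s')=\mp\epsilon,\qquad N(r_\pm',s')=\pm\epsilon .$$
By \eqref{eq:fwd} and \eqref{eq:bwd}, we have $a_j=x_j$ and $b_j=w_jx_j$, with the following exceptions:
\begin{gather*}
a(q_\pm)=(1\pm\epsilon p)q_\pm,\qquad a(q'_\pm)=(1\pm\epsilon p)q'_\pm,\\
b(r_\pm)=(1\pm\epsilon s')r_\pm,\qquad b(r'_\pm)=-(1\pm\epsilon s')r'_\pm,\\
a(s')=s'\big[1-\epsilon(r_+-r_+')+\epsilon(r_--r_-')\big],\\
b(p)=p\big[1+\epsilon(q_+-q_+')-\epsilon(q_--q_-')\big].
\end{gather*}
We build three ordered forms. The first ties partners together, the second ties different pairs together, and the third tests the equations.

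\emph{Tying partners.} For $k=1,\ldots,n/2$, let
$$e_k=x_{2k-1}-x_{2k},\qquad \hat e_k=a_{2k-1}-a_{2k},\qquad \check e_k=b_{2k-1}+b_{2k},$$
and let $\Delta=\max_k|e_k|$. The formulas above show that $\hat e_k$ and $\check e_k$ are within $2\epsilon\Delta$ of $e_k$. Also, $D=\sum_k\check e_k$. The form $\Theta=-2\sum_{k<l}\hat e_k\check e_l$ is ordered, and since $n\geq12$,
\begin{equation}\label{eq:theta}
\Theta+D^2=\sum_k\check e_k^2+2\sum_{k<l}(\check e_k-\hat e_k)\check e_l\geq(1-4\epsilon-2n^2\epsilon)\Delta^2\geq\Delta^2/2.
\end{equation}

\emph{Tying pairs.} Let $\Psi$ be the sum over $i$ of
$$(p-s)(p'-s')+\sum_\pm(1\pm\epsilon p)(q_\pm-s)(q'_\pm-s')+\sum_\pm(1\pm\epsilon s')(r_\pm-p)(r'_\pm-p').$$
The terms $\pm\epsilon pss'$ and $\pm\epsilon s'pp'$ cancel in the sums over the two signs. The three parts therefore equal, respectively,
\begin{gather*}
-a(p)b(p')+a(p)b(s')-a(p')b(s)-a(s)b(s'),\\
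-2a(s)b(s')+\sum_\pm\big[-a(q_\pm)b(q'_\pm)+a(q_\pm)b(s')-a(q'_\pm)b(s)\big],\\
-2a(p)b(p')+\sum_\pm\big[-a(r_\pm)b(r'_\pm)+a(p)b(r'_\pm)-a(p')b(r_\pm)\big].
\end{gather*}
Hence $\Psi$ is ordered. Let $\omega$ be the largest of the numbers $|p-s|$, $|q_\pm-s|$, $|r_\pm-p|$, over all $i$. Each of the $5m$ products defining $\Psi$ has the form $\tau u(u+\eta)$, with $1/2\leq\tau\leq3/2$ and $|\eta|\leq2\Delta$. Since $u(u+\eta)\geq(u^2-\eta^2)/2$, such a product is at least $u^2/4-3\Delta^2$. Thus
\begin{equation}\label{eq:psi}
\Psi\geq\omega^2/4-15m\Delta^2 .
\end{equation}

\emph{Testing the equations.} Define
\begin{align*}
F_k&=c_k+\sum_i\Big(c_{ki}\,a(p_i)+c'_{ki}\,\frac{a(q_{i,+})-a(p_i)}{\epsilon}\Big),\\
G_k&=c_k+\sum_i\Big(c_{ki}\,b(s_i)+c'_{ki}\,\frac{b(r_{i,+})-b(s_i)}{\epsilon}\Big).
\end{align*}
The form $\Xi=\sum_kF_kG_k$ is ordered. The two fractions equal $(q_+-p)/\epsilon+pq_+$ and $(r_+-s)/\epsilon+s'r_+$, and each is within $4(\omega+\Delta)/\epsilon$ of $p^2$. Write $f_k=f_k(p_1,\ldots,p_m)$, and let $L=(4/\epsilon)\sum_{k,i}(|c_{ki}|+|c'_{ki}|)$. Then $F_k$ and $G_k$ are within $\eta=L(\omega+\Delta)$ of $f_k$, so
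$$F_kG_k\geq f_k^2-2|f_k|\eta-\eta^2\geq f_k^2/2-3\eta^2.$$
With $M_0=6\nu L^2$, it follows that
\begin{equation}\label{eq:xi}
\Xi\geq\tfrac12\sum_kf_k^2-M_0(\omega^2+\Delta^2).
\end{equation}

\emph{The instance.} Let $M_1=4(M_0+1)$ and $M_2=2(M_0+15mM_1+1)$. Apply Proposition \ref{pr:form} to
$$\Phi=\Xi+M_1\Psi+M_2\Theta+2n(M_2+1)D,$$
and take $\lambda=0$ and $v=2n+\frac12$. A policy is feasible if and only if $D\geq0$ and $\Phi\leq D^2/16$.

If $t$ is a common zero of the polynomials, set all twelve coordinates with index $i$ equal to $t_i$. Then $D=\Theta=\Psi=\Xi=0$, so the policy is feasible. Conversely, a feasible policy has $0\leq D\leq2n$, and hence $2nD\geq D^2$. By \eqref{eq:theta}--\eqref{eq:xi},
$$0\geq\Phi-D^2/16\geq\Xi+M_1\Psi+M_2(\Theta+D^2)\geq\tfrac12\sum_kf_k^2+\omega^2+\Delta^2 .$$
So $(p_1,\ldots,p_m)$ is a common zero. \qed

\section{Deterministic History-Based Policies}\label{s:hist}

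For $\Pi_h$, we let the probability of a history record which clauses of a formula it satisfies. This requires multiplying probabilities by numbers with many digits. We cannot do so by fair tosses, since these split one history into many, which the policy may treat differently. The multipliers must instead be products of small integers. We first show that suitable products exist.

Consider clauses $C_1,\ldots,C_m$ on $n$ Boolean variables. A \emph{multiplier system} consists of positive integers $U$, $M_1,\ldots,M_m$, and one positive integer $\mu_\ell$ for each literal $\ell$, such that for all $c$ and $\ell$,
$$M_c>2^n,\qquad \gcd(U,M_c)=1,\qquad
\mu_\ell\equiv\begin{cases}0&\text{if }\ell\in C_c\\ U&\text{otherwise}\end{cases}\pmod{M_c}.$$

\begin{proposition}\label{pr:mult}
One can compute in polynomial time an integer $L$ and a power of two $H$, both bounded by a polynomial in $n+m$, with the following property. There is a multiplier system, with all entries at most $H^L$, in which each $\mu_\ell$ is a product of $L$ elements of $\{1,\ldots,H\}$.
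\end{proposition}

\pf Let $\nu$ be the number of primes up to $H$, and let $d=m(n+1)\log_2H$. Take the least power of two $H$ with $\nu\geq m+md$. It is polynomially bounded by Chebyshev's estimate $\nu=\Omega(H/\log H)$. All primes below are at most $H$.

We use the standard device of a maximal dissociated set. For each set $S$ of $m-1$ primes, let $M_S=\prod_{q\in S}q^{n+1}$. Choose a maximal set $P(S)$ of primes outside $S$ whose subset products are distinct modulo $M_S$. Since $M_S\leq2^d$, we have $|P(S)|\leq d$. If a prime $q$ lies outside $S\cup P(S)$, then two distinct subsets of $P(S)\cup\{q\}$ have congruent products. After common factors are cancelled, exactly one of them contains $q$. Hence $qu\equiv u'\pmod{M_S}$ for some subset products $u,u'$ of $P(S)$.

At most $\binom{\nu}{m-1}d<\binom{\nu}{m}$ sets have the form $S\cup\{q\}$ with $q\in P(S)$. Choose a set $\{q_1,\ldots,q_m\}$ of primes that is not of this form, and let $M_c=q_c^{n+1}$. For each $c$ we obtain $u_c$ and $u'_c$, each a product of at most $d$ primes outside this set, with $q_cu_c\equiv u'_c\pmod{M_{c'}}$ for all $c'\neq c$. Then
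$$U=\prod_c(u'_c)^{n+1},\qquad \mu_\ell=\prod_{c:\,\ell\in C_c}(q_cu_c)^{n+1}\prod_{c:\,\ell\notin C_c}(u'_c)^{n+1}$$
complete a multiplier system, and $L=m(n+1)(d+1)$ suffices. \qed

\medskip
This proof does not find the system efficiently. We therefore let the policy choose it, and check the choice through the usual encoding of circuits by subset sums.

\begin{proposition}\label{pr:sum}
Suppose that a Boolean circuit reads an integer $0\leq Y<2^B$ and a witness string. One can compute in polynomial time nonnegative integers $k_1,\ldots,k_r,\tau$ such that each such $Y$ has an accepted witness if and only if $Y+\sum_ik_iz_i=\tau$ for some $z\in\{0,1\}^r$.
\end{proposition}

\pf We write linear equations in binary unknowns. Equation $0$ is $Y+\sum_{i=1}^B2^{i-1}z_i=2^B-1$, which makes $z_1,\ldots,z_B$ the complemented bits of $Y$. Rewrite the circuit so that it reads these bits and uses only \textsc{nand} gates. A gate with inputs $y,y'$ and output $z$ is expressed by $y+y'+2z+z'=3$, with a new unknown $z'$. One more equation sets the output of the circuit to $1$. Both sides of each equation lie in $[0,2^{B+3})$. Multiplying equation $j$ by $2^{(B+3)j}$ and adding therefore gives one equivalent equation. \qed

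\begin{theorem}\label{th:hist}
The unary version of \mv($\Pi_h$) is PSPACE-hard, even if $W\in\{0,1\}$, $\lambda=1/4$, and $v=3/16$.
\end{theorem}

\pf Take a quantified Boolean formula with $n$ variables, $u$ of them universal, and clauses $C_1,\ldots,C_m$. Let $H$ and $L$ be as in Proposition \ref{pr:mult}.

\emph{The main process.} The variables are set in the order of their quantifiers, existential ones by the decision maker and universal ones by a fair toss. After a literal $\ell$ is made true, the process goes through states $(\ell,1),\ldots,(\ell,L)$. At $(\ell,i)$ the actions are $f=1,\ldots,H$. Action $f$ continues with probability $f/(2H)$, and otherwise leads to an \emph{exit} labeled $(\ell,i,f)$. Completing the last variable leads to an exit labeled $*$.

Number the exits $e=0,1,\ldots$, and let $2^b=2^u(2H)^{nL}$. Under a deterministic policy, exit $e$ has probability $y_e2^{-b}$, for an integer $0\leq y_e\leq2^b$. The integer $Y=\sum_ey_e2^{(b+1)e}$ has polynomial length and determines all the $y_e$. Call $Y$ \emph{good} if there are a table $f(\ell,i)\in\{1,\ldots,H\}$ and integers $U,M_1,\ldots,M_m\leq H^L$ such that:
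\begin{itemize}
\item[(i)] these integers and the products $\mu_\ell=\prod_if(\ell,i)$ form a multiplier system;
\item[(ii)] $y_{(\ell,i,f)}=0$ whenever $f\neq f(\ell,i)$;
\item[(iii)] every $M_c$ divides $y_*$.
\end{itemize}
These conditions can be checked in polynomial time, given the table and the integers.

We claim that the formula is true if and only if some policy in $\Pi_h$ gives a good $Y$. Every action at $(\ell,i)$ exits with positive probability, so (ii) says that the policy always follows the table. Such a policy amounts to a strategy for the existential variables. For each of the $2^u$ assignments to the universal variables, exactly one history reaches $*$. Its probability is $2^{-b}$ times the product of the $\mu_\ell$ over its $n$ true literals. Under (i), therefore,
$$y_*\equiv U^nn_c\pmod{M_c},$$
where $n_c$ counts the histories that reach $*$ and falsify $C_c$. Since $n_c\leq2^n<M_c$ and $U$ is invertible modulo $M_c$, condition (iii) holds exactly when all $n_c$ vanish. So a good $Y$ yields a winning strategy. Conversely, a winning strategy and the table from Proposition \ref{pr:mult} yield a good $Y$. This proves the claim.

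\emph{The instance.} Apply Proposition \ref{pr:sum} to a circuit that checks (i)--(iii). From the initial state, move to one of $r+1$ branches with equal probability. Branch $0$ runs the main process and assigns the \emph{score} $2^{b+(b+1)e}-\tau$ to exit $e$; its mean score is $Y-\tau$. Branch $i\geq1$ has a single decision $z_i\in\{0,1\}$, with score $k_iz_i$.

Choose $G$ so that all scores have absolute value at most $2^{G-2}$. At the end of each branch, pay $1$ with probability $\frac14+2^{-G}\cdot\text{score}$, and $0$ otherwise. This lottery can be sampled by fair tosses, because no decision follows it. All transition probabilities then have polynomially bounded denominators, and
$$J=\frac14+\frac{Y+\sum_ik_iz_i-\tau}{(r+1)2^G}\leq\frac12,\qquad V=J(1-J).$$
The constraints $J\geq1/4$ and $V\leq3/16$ hold exactly when $J=1/4$. By the claim and Proposition \ref{pr:sum}, this is attainable if and only if the formula is true. \qed

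\section{Large Rewards}\label{s:large}

\subsection{Zero Variance}

Haase and Kiefer (2015) observed that hitting a given total almost surely in an acyclic MDP encodes a subset sum game. We combine this with the initial coin toss that Mannor and Tsitsiklis (2011) use to force the total to be zero.

\begin{theorem}\label{th:zero}
For $\Pi_{t,s,w,u}$ and $\Pi_{h,u}$, it is PSPACE-hard to distinguish MDPs in which some policy has $V=0$ from those in which every policy has $V\geq4$.
\end{theorem}

\pf Given natural numbers $k_1,\ldots,k_n,\tau$ in binary, it is PSPACE-hard to decide whether $\exists x_1\forall x_2\cdots\ \sum_ix_ik_i=\tau$, with the $x_i$ ranging over $\{0,1\}$ (Travers, 2006). Let $c=2^{n+2}$. With probability $1/2$, the process stops with reward zero. Otherwise it pays $-c\tau$, and then $cx_ik_i$ for $i=1,\ldots,n$. The existential $x_i$ are actions, and the universal ones are fair tosses.

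If the sentence is true, a winning move depends only on the time and the partial sum, so some policy in $\Pi_{t,s,w}$ has $W=0$ surely. If it is false, every deterministic policy, and hence every policy, has $\P(|W|\geq c)\geq2^{-n-1}$. Then \eqref{eq:anchor} gives $V\geq4$. \qed

\subsection{Deterministic Reward-Based Policies}

A policy in $\Pi_{t,s,w}$ remembers only what is stored in $(S_t,W_t)$. The variance constraint can force it to erase this memory between two decisions.

\begin{theorem}\label{th:nexp}
The problem \mv($\Pi_{t,s,w}$) is NEXP-hard, even with integer rewards and transition probabilities in $\{0,1/2,1\}$.
\end{theorem}

\pf Given a circuit for the adjacency relation of a graph on $\{0,1\}^n$, and an integer $k\leq2^n$, it is NEXP-hard to decide whether there is a clique of size $k$ (Papadimitriou \& Yannakakis, 1986). Call $(i,j)$ a \emph{conflict} if $i$ and $j$ are distinct and not adjacent.

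\emph{An experiment.} Let $B=4^{n+1}$. A uniform vertex $i$ is drawn, and the decision maker picks a bit $x$. Next, a uniform vertex $j$ is drawn. Independently, test $h\in\{0,1,2,3\}$ is selected with probability $B^{h-4}$, and no test is selected otherwise. The tests are:
\begin{itemize}
\item[(0)] if $x=1$ and $i=j$, declare success;
\item[(1)] if $i=j$, continue;
\item[(2)] if $x=1$ and $i=j$, continue;
\item[(3)] if $x=1$ and $(i,j)$ is a conflict, continue.
\end{itemize}
In all other cases the experiment fails. If it continues, the decision maker picks a bit $y$, and it succeeds when $y=1$.

Suppose that $x$ indicates whether $i\in X$, and $y$ whether $j\in Y$, for two vertex sets $X$ and $Y$. Let $c(X,Y)$ count the conflicts in $X\times Y$. The success probability is
\begin{equation}\label{eq:succ}
\frac{|X|+B|Y|+B^2|X\cap Y|+B^3c(X,Y)}{4^nB^4}.
\end{equation}
Define $\lambda$ by $2\lambda=k(1+B+B^2)/(4^nB^4)$. All four counts are less than $B$. Thus \eqref{eq:succ} equals $2\lambda$ if and only if $X=Y$ is a clique of size $k$.

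\emph{Registers.} The state of the MDP will consist of the time and a bounded number of bits. All other data are kept in registers $\rho=0,1,\ldots$, implemented using a large integer $\Lambda$. To \emph{store} a bit $\beta_\rho$ in register $\rho$, the MDP pays $\Lambda2^\rho\beta_\rho$. To \emph{retrieve} it, the decision maker announces a bit $\beta'_\rho$ and receives $-\Lambda2^\rho\beta'_\rho$. The announced bit enters the state and is used as the content of the register.

Each register is stored once and retrieved once, at fixed times. A retrieved bit that is needed again is stored in a new register. A bit that is no longer needed is retrieved and dropped. In this way, any circuit can be evaluated gate by gate in polynomially many steps.

\emph{The instance.} With probability $1/2$, the process stops at once with reward zero. Otherwise it proceeds as follows.
\begin{itemize}
\item[(a)] It tosses and stores the bits of $i$, and enters a single state $d$, where $x$ is chosen.
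\item[(b)] It tosses the bits that determine $j$ and the test, and computes the verdict: success, failure, or continue. It keeps only the verdict in the state, and retrieves all outstanding registers except for $n$ designated ones that hold $j$.
\item[(c)] If the verdict is to continue, it is now at a single state $d'$, where $y$ is chosen. Otherwise it idles for one step.
\item[(d)] It retrieves the last $n$ registers, and then pays $1$ if the experiment succeeded.
\end{itemize}
The horizon $T$ is polynomial and does not depend on $\Lambda$. Set $\Lambda=2^{T+1}$ and $v=\lambda(1-\lambda)$.

Call a policy \emph{truthful} if all its announcements are correct with probability one. A deterministic policy that is not truthful makes a false announcement on a trajectory of probability at least $2^{-T}$. On that trajectory, $\sum_\rho2^\rho(\beta_\rho-\beta'_\rho)\neq0$, as one sees from the least $\rho$ with $\beta_\rho\neq\beta'_\rho$. Hence $|W|\geq\Lambda-1$ there. By \eqref{eq:anchor}, $V\geq2^{-T-1}(\Lambda-1)^2>1$, so the policy is infeasible.

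Under a truthful policy, and before the last reward, the binary digits of $W_t/\Lambda$ are the contents of the outstanding registers. Correct announcements are therefore a function of $(t,W_t)$. Moreover, $W_t$ encodes exactly $i$ at $d$, and exactly $j$ at $d'$. So the truthful policies in $\Pi_{t,s,w}$ realize precisely the pairs $(X,Y)$ considered above. For these policies, $W\in\{0,1\}$, the mean $J\leq1/2$ is half of \eqref{eq:succ}, and $V=J(1-J)$. The two constraints hold exactly when $J=\lambda$, that is, when $X=Y$ is a clique of size $k$. \qed

\section{Exact and Approximation Algorithms}\label{s:approx}

For policies in $\Pi_{h,u}$, let $v^*(\lambda)$ be the least variance subject to $J\geq\lambda$, and let $\lambda^*(v)$ be the largest mean subject to $V\leq v$. Mannor and Tsitsiklis (2011) compute, in pseudopolynomial time, a number $\hat v$ with
\begin{equation}\label{eq:app}
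v^*(\lambda-\nu)-\epsilon\leq\hat v\leq v^*(\lambda+\nu)+\epsilon,
\end{equation}
for given tolerances $\epsilon,\nu>0$. Their four questions concern exact computation of $v^*$ and $\lambda^*$, uniform approximation of these functions, hardness of \eqref{eq:app}, and unconstrained variance minimization. The next theorem answers them.

\begin{theorem}
\begin{itemize}
\item[(a)] Unless P=NP, no pseudopolynomial algorithm computes the least variance, $v^*(\lambda)$, or $\lambda^*(v)$. The same holds for computing a finite $\lambda^*(v)$ to within $1/8$.
\item[(b)] Computing $\hat v$ as in \eqref{eq:app} with $\epsilon=\nu=1$ is PSPACE-hard, and so is computing $v^*(\lambda)$ to within $1$.
\item[(c)] The value $v^*(\lambda)$ can be computed to within $\epsilon$ in time polynomial in the input length, $K$, and $1/\epsilon$.
\end{itemize}
\end{theorem}

\pf (a) Theorem \ref{th:np} covers the least variance and $v^*(-1)$. For $\lambda^*$, add to that MDP an initial option of a sure reward of $-1$. Suppose that a policy declines the option with probability $\theta>0$, and then has conditional mean $J$ and conditional variance $V$. Its overall mean and variance are
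$$-1+\theta(1+J)\qquad\text{and}\qquad\theta V+\theta(1-\theta)(1+J)^2 .$$
In a ``yes'' instance, $\theta=1$ shows that $\lambda^*(1/2)\geq-1/8$. In a ``no'' instance $V>1/2$, so an overall variance of at most $1/2$ requires $\theta<1$ and $\theta(1+J)^2\leq1/2$. Since $1+J\geq7/8$, we get $-1\leq\lambda^*(1/2)\leq-3/7$. The two cases are more than $1/4$ apart.

(b) Use Theorem \ref{th:zero} with $\lambda=-KT-1$. The output is at most $1$ in one case and at least $3$ in the other.

(c) We use the identity $\E[(W-c)^2]=V+(J-c)^2$, which also underlies the method of Xia and Yu (2025). Let $0<\eta\leq1$, and let $W'_t$ accumulate the rewards rounded down to multiples of $\eta$. The attainable state-action frequencies of the augmented state $(S_t,W'_t)$ form the usual flow polytope (Altman, 1999). Both the exact mean $J$ and $\E[(W'_T-c)^2]$ are linear on it.

For each multiple $c$ of $\eta$ in $[-KT-\eta,KT]$, minimize $\E[(W'_T-c)^2]$ subject to $J\geq\lambda$ by linear programming. Return the least value, or $\infty$ if the constraint is infeasible. Rounding changes the objective by at most $\eta T^2(4K+3)$, and restricting $c$ to the grid costs at most $\eta^2$. So $\eta=\min\{1,\epsilon/(4T^2(K+1))\}$ suffices. \qed

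\section{Conclusions}\label{s:concl}

The complexity of mean-variance optimization is not monotone in the freedom given to the policy. Randomization raises it from NP to \ER\ for Markov policies, but lowers it from NEXP to PSPACE for reward-based ones. The reductions with unary data rely on exponentially small differences in the moments, which is why they are consistent with additive approximation algorithms.

Two questions are not addressed by our proofs.
\begin{itemize}
\item[(a)] All our reductions use a growing horizon. What is the classification when $T$ is fixed?
\item[(b)] Theorem \ref{th:nexp} uses the two constraints to fix the mean exactly. What is the complexity for $\Pi_{t,s,w}$ when they may be violated by a small fraction of their ranges?
\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Abrahamsen, M., Adamaszek, A., \& Miltzow, T. (2018). The art gallery problem is \ER-complete. In \emph{Proceedings of STOC}. arXiv:1704.06969, Theorem 7.
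\item Altman, E. (1999). \emph{Constrained Markov decision processes}. Chapman and Hall.
\item Bernstein, D. S., Givan, R., Immerman, N., \& Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. \emph{Mathematics of Operations Research, 27}.
\item G\"artner, B., Helbling, C., Ota, Y., \& Takahashi, T. (2013). Large shadows from sparse inequalities. arXiv:1308.2495.
\item Haase, C., \& Kiefer, S. (2015). The odds of staying on budget. In \emph{Proceedings of ICALP}. arXiv:1409.8228.
\item Junges, S., Katoen, J.-P., P\'erez, G. A., \& Winkler, T. (2021). The complexity of reachability in parametric Markov decision processes. \emph{Journal of Computer and System Sciences, 119}.
\item Mannor, S., \& Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. arXiv:1104.5601.
\item Mannor, S., \& Tsitsiklis, J. N. (2013). Algorithmic aspects of mean-variance optimization in Markov decision processes. \emph{European Journal of Operational Research, 231}.
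\item Papadimitriou, C. H., \& Yannakakis, M. (1986). A note on succinct representations of graphs. \emph{Information and Control, 71}.
\item Pardalos, P. M., \& Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization, 1}.
\item Piribauer, J., Sankur, O., \& Baier, C. (2022). The variance-penalized stochastic shortest path problem. In \emph{Proceedings of ICALP}. arXiv:2204.12280.
\item Travers, S. (2006). The complexity of membership problems for circuits over sets of integers. \emph{Theoretical Computer Science, 369}.
\item Xia, L., \& Yu, Z. (2025). Mean-variance optimization and algorithm for finite-horizon Markov decision processes. arXiv:2507.22327.
\item Yang, K. (2001). Integer circuit evaluation is PSPACE-complete. \emph{Journal of Computer and System Sciences, 63}.
\end{list}

\end{document}
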